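\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\pa}{\textsf{\upshape pa}}
\newcommand{\ch}{\textsf{\upshape ch}}
\newcommand{\rk}{\textsf{\upshape rk}}
\newcommand{\diag}{\textsf{\upshape diag}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{On the Number of Measurements Needed to Identify\\ Discrete Latent Causal Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many observed variables are needed to identify a causal graphical model with $K$ binary latent variables at every nondegenerate parameter value. The double triangular condition of Lee and Gu achieves this with $J=2K+1$ observed variables, whereas counting parameters rules out nothing beyond $J=K+\log_2K+O(1)$. We prove that no graphical condition can approach the counting bound: every graph that guarantees identifiability has $J\ge 1.2938K-O(\sqrt{K\log K})$. The bound rises to $2K-O(\log K)$ when each latent variable has a pure child. If identification must also be stable under a lower bound on the edge strengths, the minimum over all graphs is exactly $2K+1$. The obstruction is global, since some graphs at the counting bound are locally identifiable at every nondegenerate parameter value. For arbitrary graphs without the stability requirement, the optimal constant between $1.2938$ and $2$ remains open.
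\end{abstract}

\section{Introduction}

Latent variable models explain the dependence among many measurements through a few unobserved causes. In educational testing, the causes are skills that a student has or lacks, and the measurements are answers to questions. In medicine, they are diseases and symptoms. Every measurement has a cost, so it is important to know how few of them can determine the latent structure.

For discrete latent variables, most identifiability guarantees rely on (a) several pure children per latent variable \citep{xu2017,gu2025}, (b) a mixture oracle \citep{kivva2021}, or (c) the exclusion of a null set of parameters \citep{allman2009,zhang2026}. \citet{leegu2025} avoid all three when the latent variables are binary. Their main requirement is that the $J\times K$ latent-to-observed adjacency matrix contain two disjoint triangular $K\times K$ blocks. The resulting guarantee holds at every nondegenerate parameter value and against alternative models with arbitrary graphs, and it is available with $J=2K+1$ observed variables.

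How far this can be improved was left open. The necessary conditions of \citet{leegu2025} ask for three children per latent variable and for non-nested sets of children, and both can be met with $J=O(\log K)$. For binary responses, comparing the number of parameters of a mixture with $2^K$ components to the number of equations gives
\begin{equation}\label{eq:count}
2^K(J+1)\le 2^J,
\end{equation}
whose least solution is $J=K+\log_2K+O(1)$. For generic mixtures this count is essentially sharp \citep{bocci2014}. One might therefore hope that a better graphical condition would halve the number of measurements.

This work shows that no such condition exists. Figure~\ref{fig:intro} gives a small instance of what goes wrong. Its upper graph meets both necessary conditions and \eqref{eq:count}, and it is locally identifiable at every nondegenerate parameter value. Nevertheless, it can generate the same distribution as the lower graph, which has fewer latent variables.

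\begin{figure}[h!]
\centering
\begin{tikzpicture}[>=latex,every node/.style={draw,circle,inner sep=0pt,minimum size=19pt}]
\foreach \j in {1,...,7} \node[fill=black!10] (X\j) at (1.4*\j,0) {$X_{\j}$};
\foreach \k in {1,...,4} \node (H\k) at (0.6+2*\k,1.7) {$H_{\k}$};
\foreach \i in {1,2,3} \node (Y\i) at (1.2+2.2*\i,-1.7) {$Y_{\i}$};
\foreach \k/\j in {1/1,2/2,3/3,4/4,1/5,2/5,4/5,1/6,3/6,4/6,2/7,3/7,4/7}
  \draw[->] (H\k) -- (X\j);
\foreach \i/\j in {1/5,2/6,3/7,1/1,1/2,1/4,2/1,2/3,2/4,3/2,3/3,3/4}
  \draw[->,dashed] (Y\i) -- (X\j);
\end{tikzpicture}
\caption{Two models for one distribution of $X$. The first has latent variables $H$ and the solid edges, and the second has latent variables $Y$ and the dashed edges. Both latent graphs are complete and are not drawn. See Example~\ref{ex:hamming}.}
\label{fig:intro}
\end{figure}

\paragraph{Organization and main contributions}
Section~\ref{sec:setup} describes the model, and Section~\ref{sec:main} presents the following results.
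\begin{enumerate}[(a)]
\item We prove a \emph{lower bound for arbitrary graphs}. If $J\le(1.2938-\epsilon)K$ and $K$ is large, then on every graph a simple additive model can be reproduced exactly with a constant fraction fewer latent variables (Theorem~\ref{thm:general}). Thus the least possible surplus $J-K$ is of order $K$. To our knowledge, no lower bound beyond the logarithmic one in \eqref{eq:count} was previously available for all graphs.
\item We find the \emph{optimal constant for graphs with a pure child per latent variable}, where $J\ge 2K-O(\log K)$ is necessary (Theorem~\ref{thm:pure}). A duality between latent variable models gives the exact value $2K+1$ when faithfulness is not imposed (Theorem~\ref{thm:dual}). In contrast, local identifiability needs only \eqref{eq:count} (Proposition~\ref{prop:local}).
\item We find the \emph{exact threshold for stable identifiability}. Over all graphs, the minimum is $J=2K+1$ (Theorem~\ref{thm:stable}).
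\end{enumerate}
Section~\ref{sec:discussion} discusses what remains open.

\subsection{Other related works}

\paragraph{Mixtures of product distributions}
A mixture with $m$ components needs $2m-1$ binary variables in the worst case, even when each variable separates all the components \citep{tahmasebi2018}. In our setting, this is a statement about the complete bipartite graph. Sparser graphs force ties among the components, and \citet{leegu2025} show that these ties can lower the requirement exponentially. Our bounds must therefore hold for the most favorable pattern of ties.

\paragraph{Restricted measurement models}
Necessary and sufficient conditions are known when responses depend on their parents through a conjunction or disjunction \citep{guxu2019,lin2026}. Those results compare models within one restricted family. They do not apply to the nonparametric class considered here, whose nondegeneracy assumption excludes such responses when there are several parents.

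Appendix~\ref{app:lit} gives a closer comparison and credits the ideas used in our proofs.

\section{Background}\label{sec:setup}

\subsection{Model setup and assumptions}

We use the model of \citet{leegu2025}. There are observed variables $X=(X_1,\dots,X_J)$, latent variables $H\in\{0,1\}^K$, and a directed acyclic graph (DAG) on $(X,H)$.

\begin{assumption}[Measurement model]\label{as:meas}
No edge leaves an observed variable.
\end{assumption}

The DAG thus consists of a latent graph $\Lambda$ and a matrix $\Gamma=(\gamma_{j,k})\in\{0,1\}^{J\times K}$, where $\gamma_{j,k}=1$ means $H_k\to X_j$. We call $\Gamma$ simply the \emph{graph}, and write $\pa(j)=\{k:\gamma_{j,k}=1\}$. A \emph{pure child} is an observed variable with exactly one parent.

\begin{assumption}[Markov property and faithfulness]\label{as:markov}
\textup{(a)} The law of $(X,H)$ factorizes according to the DAG. \textup{(b)} Each of its conditional independences is implied by d-separation.
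\end{assumption}

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
\textup{(a)} $\pi_h:=\PP(H=h)>0$ for all $h$. \textup{(b)} Different values of $h_{\pa(j)}$ give different conditional laws of $X_j$. \textup{(c)} No column of $\Gamma$ is zero.
\end{assumption}

\begin{definition}[BLCM]
A binary latent causal model (BLCM) is a DAG together with a law satisfying Assumptions~\ref{as:meas}--\ref{as:nondeg}.
\end{definition}

All graphs below have no zero column. We work with binary responses and put $\theta_j(h)=\PP(X_j=1\mid H=h)$. The points $\theta(h)\in[0,1]^J$ are the \emph{atoms} of the model. Our counterexamples carry over to other response types, including continuous ones, on replacing the two outcomes by two fixed distributions with disjoint supports.

\subsection{Objective: Identifiability}

\begin{definition}[Identifiability, \citealp{leegu2025}]\label{def:id}
The latent dimension of a BLCM is identifiable if no BLCM with fewer latent variables has the same law of $X$. Its model components are identifiable if every BLCM with $K$ latent variables and the same law of $X$ agrees with it up to permuting the latent variables, flipping their values, and Markov equivalence.
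\end{definition}

We call a graph $\Gamma$ \emph{identifying} if both properties hold for every BLCM with graph $\Gamma$. Any sufficient condition stated in terms of $\Gamma$ describes a family of identifying graphs. For instance, Theorems 1 and 2 of \citet{leegu2025} apply to the $(2K+1)\times K$ matrix
\begin{equation}\label{eq:standard}
\Gamma^\circ=\begin{pmatrix}I_K\\ I_K\\ \mathbf 1^\top\end{pmatrix}.
\end{equation}
Our objective is to bound the number of rows of an identifying graph from below. The ambiguities in Definition~\ref{def:id} preserve the set of atoms, so models with different atoms are never equivalent.

\subsection{Notations}

Write $[n]=\{1,\dots,n\}$, let $|h|$ be the number of ones in $h$, and let $e_k$ be a standard basis vector. For $S\subseteq[K]$, let $\ch(S)=\{j:\pa(j)\cap S\ne\emptyset\}$. The entrywise product of vectors is $\odot$. The rank $\rk$ of a tensor is the least number of real rank-one tensors that sum to it. With $\Ent(p)=-p\log_2p-(1-p)\log_2(1-p)$, define
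\[
\alpha=1.2938\ldots\quad\text{as the unique solution in $(1,2)$ of}\quad \Ent(1/\alpha)=1/\alpha .
\]

For $x\in\R^J$, let $\Phi(x)=\bigotimes_{j=1}^J(1,x_j)$. Its entries are $\Phi(x)_U=\prod_{j\in U}x_j$ for $U\subseteq[J]$. The tensor $\sum_h\pi_h\Phi(\theta(h))$ lists the probabilities $\PP(X_j=1\text{ for all }j\in U)$, so it determines the law of $X$. For fixed $a,s\in\R^J$, the tensor $\Phi(a+s\odot x)$ is a linear function of $\Phi(x)$. Hence
\begin{equation}\label{eq:affine}
\sum_ic_i\Phi(x^{(i)})=0\quad\Longrightarrow\quad\sum_ic_i\Phi(a+s\odot x^{(i)})=0 .
\end{equation}

\section{Main Non-identifiability Results}\label{sec:main}

\subsection{Lower Bound for Arbitrary Graphs}

Our first counterexample has the same form on every graph. Let $\pi^*$ be the equal mixture of $\mathrm{Ber}(1/3)^{\otimes K}$ and $\mathrm{Ber}(2/3)^{\otimes K}$, and let $\Lambda$ be complete. Consider the additive model
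\begin{equation}\label{eq:additive}
H\sim\pi^*,\qquad \theta_j(h)=\frac12+\delta\sum_{k\in\pa(j)}\beta_{j,k}h_k .
\end{equation}
We require the slopes $(\beta_{j,k})_{k\in\pa(j)}$ of each $X_j$ to be positive with distinct subset sums. Almost every choice of positive slopes qualifies.

\begin{theorem}[Linear surplus of measurements]\label{thm:general}
Let $\Gamma$ be any $J\times K$ graph, and suppose that $S\subseteq[K]$ has $g:=|S|-|\ch(S)|/\alpha>0$. Fix slopes as above and an integer
\[
L\ \ge\ K-\frac{g^2}{2|S|}+3\log_2(J+1)+5 .
\]
For all sufficiently small $\delta>0$, model \eqref{eq:additive} is a BLCM, and there is a BLCM with $L$ latent variables that has the same law of $X$ and shares no atom with it.

Consequently, every identifying graph satisfies
\begin{equation}\label{eq:hall}
|\ch(S)|>\alpha|S|-\alpha\sqrt{6|S|\log_2(4J+4)}\qquad\text{for all nonempty }S\subseteq[K].
\end{equation}
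In particular, it has $J\ge\alpha K-O(\sqrt{K\log K})$.
\end{theorem}

The key property is that additive models have small tensor rank. A moment of order $d$ is the mean of a polynomial of degree at most $d$ in $h$. When $d$ is below $K$ by a constant fraction, all such means can be reproduced by signed weights on the exponentially rare configurations with unusually few or many ones. When $J$ is below $\alpha K$ by a constant fraction, the remaining moments number exponentially fewer than $2^K$ and can be corrected one at a time.

\begin{lemma}\label{lem:rank}
Let $w:\{0,1\}^n\to\R$ depend only on $|h|$, and let $x:\R^n\to\R^N$ be affine, with $N\ge1$. If $g=n-N/\alpha>0$, then
\[
\rk\Big(\sum_{h\in\{0,1\}^n}w_h\Phi(x(h))\Big)\le 3\cdot2^n e^{-g^2/(2n)} .
\]
\end{lemma}

A short real decomposition is not yet a BLCM. Its weights may be negative, its factors may have ties, and it need not be faithful to any DAG. The next two lemmas repair all three defects at a polynomial cost.

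\begin{definition}[Correlated pair]
A pair $(\pi,x)$ with graph $\Gamma\in\{0,1\}^{J\times L}$ consists of a positive probability vector $\pi$ on $\{0,1\}^L$ and a map $x:\{0,1\}^L\to\R^J$ in which $x_j$ is an injective function of $h_{\pa(j)}$. Its moment tensor is $M(\pi,x)=\sum_h\pi_h\Phi(x(h))$.

The pair is \emph{correlated} if the following holds for every $C\subsetneq[L]$. Any two of the functions $h_1,\dots,h_L,x_1,\dots,x_J$ that are nonconstant on the subcube $\{h_C=0\}$ have nonzero covariance under $\pi(\cdot\mid h_C=0)$.
\end{definition}

\begin{lemma}\label{lem:faithful}
\textup{(a)} If $(\pi,x)$ is a correlated pair with graph $\Gamma$, then for all sufficiently small $\delta>0$, the parameters $\pi$ and $\theta=\frac12+\delta x$ define a BLCM with graph $\Gamma$ and a complete latent DAG.

\textup{(b)} A pair $(\pi^*,x)$ is correlated whenever every $x_j$ is increasing.
\end{lemma}

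\begin{lemma}\label{lem:realize}
Let $(\pi,x)$ be a correlated pair whose moment tensor has rank $\rho$. If $2^L\ge8(J+1)^3\rho$, there is a correlated pair $(\tilde\pi,\tilde x)$ on $\{0,1\}^L$ with the same moment tensor, such that $x$ and $\tilde x$ have disjoint images.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $x_j(h)=\sum_{k\in\pa(j)}\beta_{j,k}h_k$. The pair $(\pi^*,x)$ is correlated by Lemma~\ref{lem:faithful}(b). Fix the coordinates of $h$ outside $S$. Then $\pi^*_h$ depends only on $|h_S|$, the functions $x_j$ with $j\in\ch(S)$ are affine in $h_S$, and the other $x_j$ are constant. Summing the bound of Lemma~\ref{lem:rank} over the $2^{K-|S|}$ choices of the fixed coordinates gives
\[
\rho:=\rk\,M(\pi^*,x)\le3\cdot2^{K-g^2/(2|S|)} .
\]
Hence $8(J+1)^3\rho\le2^L$, and Lemma~\ref{lem:realize} provides a second pair $(\tilde\pi,\tilde x)$. By Lemma~\ref{lem:faithful}(a), both pairs define BLCMs for small $\delta$. These have no common atom, and by \eqref{eq:affine} they have the same law of $X$.

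If \eqref{eq:hall} fails for $S$, then $g>0$ and $g^2/(2|S|)\ge3\log_2(J+1)+6$. We may then take $L=K-1$ or $L=K$, so neither the latent dimension nor the model components are identifiable. The last claim follows by taking $S=[K]$, since we may assume $J\le2K$.
\end{proof}

\begin{remark}[Size of the failure]
If $J\le(\alpha-\epsilon)K$, the alternative model can have $\epsilon^2K/(2\alpha^2)-O(\log K)$ fewer latent variables. Thus the observed law does not even determine $K$ up to a factor $1+o(1)$.
\end{remark}

\subsection{Graphs with Pure Children}

The constant improves when many observed variables have disjoint sets of parents. Let $\nu(S)$ be the largest number of indices $j\in\ch(S)$ for which the sets $\pa(j)\cap S$ are pairwise disjoint.

\begin{theorem}[The constant two]\label{thm:pure}
Every identifying graph satisfies
\begin{equation}\label{eq:matching}
|\ch(S)|>|S|+\nu(S)-3\log_2(J+1)-5\qquad\text{for all }S\subseteq[K].
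\end{equation}
In particular, if every latent variable has a pure child, then $J>2K-3\log_2(J+1)-5$.
\end{theorem}

\begin{proof}
Take distinct primes $z_1,\dots,z_K$ and put $x_j(h)=\prod_{k\in\pa(j)}z_k^{h_k}$. By Lemma~\ref{lem:faithful}(b), $(\pi^*,x)$ is a correlated pair. Let $B\subseteq\ch(S)$ attain $\nu(S)$.

Split $M(\pi^*,x)$ into terms by fixing one of the two product distributions in $\pi^*$, the coordinates of $h$ outside $S$, and the tensor indices in the modes $\ch(S)\setminus B$. In each term, the scalar weight of $h_S$ is a product of functions of single coordinates. The modes outside $B$ do not depend on $h_S$, and those in $B$ depend on disjoint groups of coordinates. The sum over $h_S$ therefore factorizes, and each term has rank at most one. This gives
\[
\rk\,M(\pi^*,x)\le2^{\,1+K-|S|+|\ch(S)|-\nu(S)} .
\]
If \eqref{eq:matching} fails, Lemma~\ref{lem:realize} applies with $L=K-1$ and with $L=K$, and we conclude as in Theorem~\ref{thm:general}. Finally, a pure child for each latent variable gives $\nu([K])=K$.
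\end{proof}

The graph $\Gamma^\circ$ has a pure child for every latent variable, so Theorem~\ref{thm:pure} is tight up to the logarithmic term. The next result explains the threshold by an exact duality, which holds at every noise level.

Write a graph with a pure child per latent variable as $I_K$ stacked on an $r\times K$ matrix $D=(d_{i,k})$, where $r=J-K\ge1$. Choose weights $w_{i,k}\ge0$ that are positive exactly when $d_{i,k}=1$, such that the positive entries of each row and of each column have distinct subset sums. One choice is $w_{i,k}=d_{i,k}2^{-i-k}$. Draw $(H,Y)\in\{0,1\}^K\times\{0,1\}^r$ from
\begin{equation}\label{eq:ising}
\PP(H=h,Y=y)\ \propto\ \exp\Big(\sum_{i,k}w_{i,k}y_ih_k\Big).
\end{equation}
Obtain $X\in\{0,1\}^{K+r}$ by flipping each coordinate of $(H,Y)$ independently with probability $\epsilon\in(0,1/2)$.

\begin{theorem}[Duality]\label{thm:dual}
The laws of $(X,H)$ and $(X,Y)$ satisfy Assumptions \ref{as:meas}, \ref{as:markov}(a) and \ref{as:nondeg}, with complete latent DAGs and the respective graphs
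\[
\Gamma=\begin{pmatrix}I_K\\ D\end{pmatrix}\qquad\text{and}\qquad\tilde\Gamma=\begin{pmatrix}D^\top\\ I_r\end{pmatrix}.
\]
They have no common atom. If the supports of any two columns of $D$ intersect, and so do the supports of any two rows, then both laws are also faithful and hence are BLCMs.
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

\begin{remark}[The exact value without faithfulness]\label{rmk:exact}
\citet{leegu2025} use faithfulness only to recover $\Lambda$ from $\pi$. Their argument identifies $K$, $\Gamma$, $\pi$ and the conditional laws without Assumption~\ref{as:markov}(b). For that conclusion, $2K+1$ is exactly optimal among graphs with a pure child per latent variable. Indeed, if $K<J\le2K$, Theorem~\ref{thm:dual} gives a different model with $r\le K$ latent variables. If $J=K$, a small change in the conditional laws can be absorbed by $\pi$.
\end{remark}

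We next show that these failures cannot be detected by a Jacobian calculation. Call $\Gamma$ \emph{locally identifying} if the map $(\pi,\theta)\mapsto\PP(X)$ has an injective differential at every parameter with graph $\Gamma$ that satisfies Assumption~\ref{as:nondeg}. Here all $J2^K$ numbers $\theta_j(h)$ may vary, so nearby alternatives with arbitrary graphs are ruled out.

\begin{proposition}[Local identifiability at the counting bound]\label{prop:local}
If the columns of $D$ are distinct and each contains at least two ones, then $I_K$ stacked on $D$ is locally identifying. Consequently, a locally identifying $J\times K$ graph exists if and only if \eqref{eq:count} holds.
\end{proposition}

This is also proved in Appendix~\ref{app:main}. We can now return to Figure~\ref{fig:intro}.

\begin{example}\label{ex:hamming}
The graphs in Figure~\ref{fig:intro} are $\Gamma$ and $\tilde\Gamma$ for
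\[
D=\begin{pmatrix}1&1&0&1\\1&0&1&1\\0&1&1&1\end{pmatrix}.
\]
In both, each latent variable has at least three children, one of which is pure. The four-variable model is locally identifiable by Proposition~\ref{prop:local}. Yet by Theorem~\ref{thm:dual}, it is a BLCM with the same observed law as a three-variable BLCM.

The discrepancy can be exponential. For $r\ge4$, let the columns of $D$ be the indicators of all subsets of $[r]$ that contain $1$ and at least one other element. The same statements then hold for two BLCMs with $2^{r-1}-1$ and $r$ latent variables.
\end{example}

\subsection{Stable Identifiability}

For estimation, one would like the guarantee to be uniform over models in which no edge is weak and no latent configuration is rare. We say that a model has \emph{margin} $\eta$ if $\pi_h\ge\eta$ for all $h$, and if $|\theta_j(h)-\theta_j(h')|\ge\eta$ whenever $h$ and $h'$ differ in exactly one coordinate and that coordinate is in $\pa(j)$. We compare models through their mixing measures $\sum_h\pi_h\delta_{\theta(h)}$, which do not depend on how the latent configurations are labeled.

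\begin{definition}[Stably identifying graph]
A graph $\Gamma$ is stably identifying if for all $\eta,\epsilon>0$ there is a $\tau>0$ with the following property. Take a BLCM with graph $\Gamma$ and margin $\eta$, and any BLCM with $K$ latent variables. If their observed laws are within $\tau$ in total variation, then their mixing measures are within $\epsilon$ in Wasserstein distance.
\end{definition}

Under this notion, we can determine the threshold with no restriction on the graph.

\begin{theorem}[Exact threshold]\label{thm:stable}
Every stably identifying graph satisfies $|\ch(S)|\ge2|S|+1$ for all nonempty $S\subseteq[K]$. Every graph whose rows include those of $\Gamma^\circ$ is stably identifying. Hence a stably identifying $J\times K$ graph exists if and only if $J\ge2K+1$.
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:stable}]
Let each response depend on the parity of its parents, so that every edge has a fixed effect in every context. The atoms are then indexed by the binary code spanned by the columns of $\Gamma$. The MacWilliams identity rewrites the observed law as a mixture indexed by the dual code. If the code has dimension $K$ and $J\le2K$, the dual mixture has no more components than the original. Small perturbations turn both mixtures into BLCMs while preserving a margin. The full proof, including sufficiency, is in Appendix~\ref{app:main}.
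\end{proof}

For $|S|=1$, the inequality in Theorem~\ref{thm:stable} is the three-children condition of \citet{leegu2025}. The same family of inequalities follows from the row-deletion condition of \citet{anderson1956} in linear factor analysis.

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:summary} collects what is now known about the least number of observed variables.

\begin{table}[h!]
\centering
\begin{tabular}{llll}
\toprule
Requirement & Graphs & Least $J$ & Result\\
\midrule
Locally identifying & all & least solution of \eqref{eq:count} & Proposition~\ref{prop:local}\\
Identifying & all & between $\alpha K-o(K)$ and $2K+1$ & Theorem~\ref{thm:general}\\
Identifying & a pure child each & between $2K-O(\log K)$ and $2K+1$ & Theorem~\ref{thm:pure}\\
Same, without faithfulness & a pure child each & $2K+1$ & Remark~\ref{rmk:exact}\\
Stably identifying & all & $2K+1$ & Theorem~\ref{thm:stable}\\
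\bottomrule
\end{tabular}
\caption{The upper bounds in the three middle rows are due to \citet{leegu2025}.}
\label{tab:summary}
\end{table}

Several questions remain. First, we have not closed the gap in the second row. Lemma~\ref{lem:realize} shows what lowering the constant $2$ would entail. An identifying graph with $J\le(2-\epsilon)K$ would force the moment tensor of every correlated pair on it to have rank above $2^K/(8(J+1)^3)$. This is exponentially larger than $2^{J/2}$, the largest rank of any matrix unfolding. The full-rank arguments behind the double triangular condition therefore could not establish it.

Second, Theorem~\ref{thm:general} is asymptotic. It improves on \eqref{eq:count} only when $K$ is well over a thousand, and it uses weak signals and a densely connected alternative. Theorem~\ref{thm:dual} has none of these features but needs pure children. It would be interesting to find equally structured alternatives for arbitrary graphs.

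Finally, we do not know a characterization of the stably identifying graphs. In particular, we do not claim that every double triangular graph is one.

\begin{thebibliography}{99}\small

\bibitem[Allman et~al.(2009)]{allman2009}
E.~S. Allman, C.~Matias, and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 37, 2009.

\bibitem[Alman and Williams(2017)]{alman2017}
J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. In \emph{STOC}, 2017.

\bibitem[Anderson and Rubin(1956)]{anderson1956}
T.~W. Anderson and H.~Rubin. Statistical inference in factor analysis. In \emph{Third Berkeley Symposium on Mathematical Statistics and Probability}, 1956.

\bibitem[Bocci et~al.(2014)]{bocci2014}
C.~Bocci, L.~Chiantini, and G.~Ottaviani. Refined methods for the identifiability of tensors. \emph{Annali di Matematica Pura ed Applicata}, 193, 2014.

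\bibitem[Catalisano et~al.(2002)]{cgg2002}
M.~V. Catalisano, A.~V. Geramita, and A.~Gimigliano. Ranks of tensors, secant varieties of Segre varieties and fat points. \emph{Linear Algebra and its Applications}, 355, 2002.

\bibitem[Cueto et~al.(2009)]{cueto2009}
M.~A. Cueto, J.~Morton, and B.~Sturmfels. Geometry of the restricted Boltzmann machine. arXiv:0908.4425, 2009.

\bibitem[Fallat et~al.(2017)]{fallat2017}
S.~Fallat, S.~Lauritzen, K.~Sadeghi, C.~Uhler, N.~Wermuth, and P.~Zwiernik. Total positivity in Markov structures. \emph{Annals of Statistics}, 45, 2017.

\bibitem[Gu(2025)]{gu2025}
Y.~Gu. Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897, 2025.

\bibitem[Gu and Xu(2019)]{guxu2019}
Y.~Gu and G.~Xu. The sufficient and necessary condition for the identifiability and estimability of the DINA model. \emph{Psychometrika}, 84, 2019.

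\bibitem[Harris(1960)]{harris1960}
T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.

\bibitem[Kivva et~al.(2021)]{kivva2021}
B.~Kivva, G.~Rajendran, P.~Ravikumar, and B.~Aragam. Learning latent causal graphs via mixture oracles. In \emph{NeurIPS}, 2021.

\bibitem[Lee(2016)]{lee2016}
H.~Lee. Power sum decompositions of elementary symmetric polynomials. \emph{Linear Algebra and its Applications}, 492, 2016.

\bibitem[Lee and Gu(2025)]{leegu2025}
S.~Lee and Y.~Gu. On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410, 2025.

\bibitem[Lin and Xu(2026)]{lin2026}
M.~Lin and G.~Xu. Characterizing identifiability in Boolean factor models. arXiv:2610.02682, 2026.

\bibitem[MacWilliams(1963)]{macwilliams1963}
F.~J. MacWilliams. A theorem on the distribution of weights in a systematic code. \emph{Bell System Technical Journal}, 42, 1963.

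\bibitem[Meek(1995)]{meek1995}
C.~Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{UAI}, 1995.

\bibitem[Smolensky(1986)]{smolensky1986}
P.~Smolensky. Information processing in dynamical systems: Foundations of harmony theory. In \emph{Parallel Distributed Processing}, volume~1. MIT Press, 1986.

\bibitem[Tahmasebi et~al.(2018)]{tahmasebi2018}
B.~Tahmasebi, S.~A. Motahari, and M.~A. Maddah-Ali. On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444, 2018.

\bibitem[Xu(2017)]{xu2017}
G.~Xu. Identifiability of restricted latent class models with binary responses. \emph{Annals of Statistics}, 45, 2017.

\bibitem[Zhang et~al.(2026)]{zhang2026}
W.~Zhang, Y.~Wang, and Y.~Gu. Discrete causal representation learning. arXiv:2603.25017, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}
Section~\ref{app:lit} discusses the closest earlier work. Section~\ref{app:main} proves the remaining main results, and Section~\ref{app:lemmas} proves the lemmas.

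\section{Detailed literature review}\label{app:lit}

\paragraph{Comparison to \citet{leegu2025}}
The model, Definition~\ref{def:id}, and the upper bound $2K+1$ for identifying graphs come from that paper. Its necessary conditions involve one or two latent variables at a time, and it shows by a parameter count that they are insufficient. Our conditions involve arbitrary sets of latent variables and exclude graphs that pass every parameter count. In Theorems~\ref{thm:general} and~\ref{thm:pure}, both competing models satisfy all of its assumptions, including faithfulness.

\paragraph{Comparison to \citet{zhang2026}}
That work replaces the triangular blocks by blocks with unit diagonals and proves generic identifiability, still with at least $2K+1$ observed variables. For binary responses and binary latent variables, it notes the lower bound $J\ge K$. Our counterexamples lie in a null set of the full parameter space, so they place no limit on generic results.

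\paragraph{Sources of the proof ideas}
The signed weights on extreme Hamming levels in Lemma~\ref{lem:rank} follow the idea behind the power sum decompositions of elementary symmetric polynomials in \citet{lee2016}. Combining a low-degree part with a sparse correction is in the spirit of \citet{alman2017}. Distribution \eqref{eq:ising} is a restricted Boltzmann machine, and the conditional independence of each layer given the other is classical \citep{smolensky1986}.

Hamming codes were used for generic dimension computations by \citet{cgg2002} and \citet{cueto2009}. The condition on $D$ in Proposition~\ref{prop:local} appears for conjunctive models in \citet{guxu2019}. Identity \eqref{eq:macwilliams} is that of \citet{macwilliams1963}. The sufficiency part of Theorem~\ref{thm:stable} is a standard simultaneous diagonalization argument, and related results for two identity blocks appear in \citet{xu2017}.

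\section{Proof of main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:dual}}

Given $H=h$, the variables $Y_i$ are independent with log-odds $\sum_kw_{i,k}h_k$. The coordinates of $X$ are therefore independent given $H$. For $k\le K$, the success probability of $X_k$ is $\epsilon$ or $1-\epsilon$ according to $h_k$. The success probability of $X_{K+i}$ is a strictly increasing function of $\sum_kw_{i,k}h_k$, and so is an injective function of $(h_k:d_{i,k}=1)$. The law of $H$ is positive and factorizes according to a complete DAG. This proves the first assertion for $(X,H)$, and the argument for $(X,Y)$ is symmetric. Since $\PP(X_1=1\mid Y=y)$ lies strictly between $\epsilon$ and $1-\epsilon$, the models have no common atom.

For faithfulness, note that $(H,Y,X)$ is a strictly positive Ising model with positive interactions. Its undirected graph joins $H_k$ to $Y_i$ when $d_{i,k}=1$, and joins each $X_j$ to the coordinate that it copies. In such a model, two variables are conditionally independent given a set $W$ only if $W$ separates them in the undirected graph. This is the Ising case of the theorem that strictly positive, totally positive distributions are faithful to their concentration graphs \citep[Theorem~6.1]{fallat2017}.

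Let $u,v$ be d-connected given $W\subseteq(X,H)$ in the DAG for $(X,H)$. Each of $u,v$ is then either a latent variable outside $W$ or an observed variable with a parent outside $W$. In the undirected graph, an observed variable is joined to each of its parents directly or through one $Y_i$. Any two latent variables are joined through some $Y_i$, because their columns in $D$ intersect. Since $W$ contains no $Y_i$, it does not separate $u$ from $v$, and they are conditionally dependent. The same argument with rows in place of columns applies to $(X,Y)$. \qed

\subsection{Proof of Proposition~\ref{prop:local}}

Let $U_k\subseteq[r]$ be the support of the $k$th column of $D$. A vector $(\dot\pi,\dot\theta)$ in the kernel of the differential gives numbers $c_h=\dot\pi_h$ and $c_{h,j}=\pi_h\dot\theta_j(h)$ such that
\begin{equation}\label{eq:kernel}
\sum_h\Big(c_hf(\theta(h))+\sum_{j=1}^Jc_{h,j}\,\partial_jf(\theta(h))\Big)=0
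\end{equation}
for every polynomial $f$ of degree at most one in each variable. We show that all these numbers vanish. After an invertible affine change in each of the first $K$ coordinates, we may assume $\theta_k(h)=h_k$ for $k\le K$.

Fix $u\in\{0,1\}^K$ and $U\subseteq[r]$, and take
\[
f(x)=\prod_{k:\,u_k=1}x_k\prod_{k:\,u_k=0}(1-x_k)\prod_{i\in U}\big(x_{K+i}-\theta_{K+i}(u)\big).
\]
If $h$ differs from $u$ in at least two coordinates, then $f$ and its gradient vanish at $\theta(h)$. Let $u^k$ be $u$ with coordinate $k$ flipped. At $\theta(u^k)$, the value of $f$ and all partial derivatives other than $\partial_kf$ vanish. By Assumption~\ref{as:nondeg}(b), $\partial_kf$ is nonzero there exactly when $U\subseteq U_k$. Finally, if $|U|\ge2$, then $f$ and its gradient vanish at $\theta(u)$.

For $U=U_k$, equation \eqref{eq:kernel} is thus a linear relation with nonzero coefficients among the numbers $c_{u^l,l}$ with $U_l\supseteq U_k$. The sets $U_l$ are distinct, so downward induction on $|U_k|$ gives $c_{u^k,k}=0$. As $u$ is arbitrary, $c_{h,k}=0$ for all $h$ and all $k\le K$. Taking $U=\{i\}$ now gives $c_{u,K+i}=0$, and taking $U=\emptyset$ gives $c_u=0$.

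For the second assertion, injectivity requires $2^K(J+1)-1\le2^J-1$, which is \eqref{eq:count}. Conversely, with $r=J-K$, inequality \eqref{eq:count} reads $K\le2^r-r-1$. This is the number of subsets of $[r]$ with at least two elements, so a suitable $D$ exists. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

\emph{Necessity.} Suppose that $|\ch(S)|\le2|S|$ for a nonempty $S$. Define positive vectors indexed by the outcomes $0,1$:
\[
q_0=(4,2),\qquad q_1=(1,1),\qquad p_0=q_0+q_1=(5,3),\qquad p_1=q_0-q_1=(3,1).
\]
After normalization, their success probabilities are $1/3$, $1/2$, $3/8$ and $1/4$. Put $c(h)=\Gamma h\bmod2$, and consider the model
\[
\PP(H=h,X=x)\ \propto\ \prod_{j=1}^Jp_{c_j(h)}(x_j).
\]
All its latent probabilities are positive, and flipping one parent changes a success probability by $1/8$. It therefore has margin $2\eta$ for some $\eta>0$. Let $\mu$ be its mixing measure.

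Consider the part of $\mu$ coming from the $2^{|S|}$ configurations that vanish outside $S$. Its atoms agree outside $\ch(S)$. On $\ch(S)$, the vectors $c(h)$ form a binary linear code $\mathcal C$. We replace this part by a different positive measure with at most $2^{|S|}$ atoms and the same contribution to $\PP(X)$.
\begin{itemize}
\item If $\dim\mathcal C<|S|$, there are fewer than $2^{|S|}$ distinct atoms. Split one of them into two atoms of equal weight, by shifting one coordinate slightly up and down.
\item If $\dim\mathcal C=|S|$, expand $p_{c_j}=q_0+(-1)^{c_j}q_1$ and sum over $\mathcal C$ to obtain
\begin{equation}\label{eq:macwilliams}
\sum_{c\in\mathcal C}\ \bigotimes_{j\in\ch(S)}p_{c_j}=|\mathcal C|\sum_{y\in\mathcal C^\perp}\ \bigotimes_{j\in\ch(S)}q_{y_j}.
\end{equation}
The right side is a positive mixture with $2^{|\ch(S)|-|S|}\le2^{|S|}$ atoms, none of which occurs on the left.
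\end{itemize}
In either case we obtain $\tilde\mu\ne\mu$ with at most $2^K$ atoms and the same observed law. By repeating atoms, we may index $\tilde\mu$ by $\{0,1\}^K$ with positive weights.

For any DAG on binary variables, Lebesgue almost every choice of conditional probabilities is faithful \citep{meek1995}. Almost every choice is also nondegenerate. Using a complete latent DAG, we can thus approximate the parameters of $\mu$ arbitrarily well by BLCMs with graph $\Gamma$ and margin $\eta$. Likewise, we can approximate those of $\tilde\mu$ by BLCMs with the all-ones graph. The distance between the observed laws tends to zero, while the distance between the mixing measures does not. Hence $\Gamma$ is not stably identifying.

\medskip
\emph{Sufficiency.} Let the first $2K+1$ rows of $\Gamma$ form $\Gamma^\circ$, and suppose that $\Gamma$ is not stably identifying. By compactness, there are limiting parameters $(\pi,\theta)$ and $(\tilde\pi,\tilde\theta)$ with the same observed law and different mixing measures. The first has a positive margin, and each $\theta_j$ depends only on $h_{\pa(j)}$.

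Let $A$ and $B$ be the $2^K\times2^K$ matrices with columns $\bigotimes_{k\le K}(1,\theta_k(h))$ and $\bigotimes_{k\le K}(1,\theta_{K+k}(h))$. Define $\tilde A$ and $\tilde B$ in the same way. Both $A$ and $B$ are Kronecker products of invertible $2\times2$ matrices. Equality of the observed laws gives, for every $j>2K$,
\[
A\,\diag(\pi)B^\top=\tilde A\,\diag(\tilde\pi)\tilde B^\top,\qquad
A\,\diag(\pi\odot\theta_j)B^\top=\tilde A\,\diag(\tilde\pi\odot\tilde\theta_j)\tilde B^\top .
\]
All factors in the first equation are therefore invertible, and
\begin{equation}\label{eq:pencil}
A\,\diag(\theta_j)A^{-1}=\tilde A\,\diag(\tilde\theta_j)\tilde A^{-1}.
\end{equation}

Each column of $A^{-1}\tilde A$ is a nonzero Kronecker product of vectors in $\R^2$, so its support is a subcube of $\{0,1\}^K$. By \eqref{eq:pencil}, the column is an eigenvector of $\diag(\theta_{2K+1})$, so $\theta_{2K+1}$ is constant on that subcube. Since $X_{2K+1}$ is a child of every latent variable, the margin forces the subcube to be a single point.

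The first rows of $A$ and $\tilde A$ consist of ones, so $\tilde A$ is a column permutation of $A$. Relabel so that $\tilde A=A$. Then \eqref{eq:pencil} gives $\tilde\theta_j=\theta_j$ for $j>2K$. Also $\diag(\pi)B^\top=\diag(\tilde\pi)\tilde B^\top$, whose first column gives $\tilde\pi=\pi$, and hence $\tilde B=B$. The mixing measures coincide, a contradiction. \qed

\section{Proof of lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Put $d=N/\alpha=n-g$, and let $I$ be the set of integers $i\in\{0,\dots,n\}$ with $i<d/2$ or $i>n-d/2$. Then $|I|=2\lceil d/2\rceil\ge d$. Solving a Vandermonde system, we find real weights $\sigma_h$ that depend only on $|h|$, vanish unless $|h|\in I$, and satisfy
\[
\sum_h\sigma_h|h|^m=\sum_hw_h|h|^m\qquad\text{for all integers }0\le m<d .
\]
For $T\subseteq[n]$, the average of $\prod_{k\in T}h_k$ over $\{|h|=i\}$ is $\binom{i}{|T|}/\binom{n}{|T|}$. This is a polynomial of degree $|T|$ in $i$. Hence $\sum_h(w_h-\sigma_h)f(h)=0$ for every polynomial $f$ of degree less than $d$.

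The entry $\Phi(x(h))_U$ has degree at most $|U|$ in $h$. The tensor $\sum_h(w_h-\sigma_h)\Phi(x(h))$ therefore vanishes at all $U$ with $|U|<d$. Its rank is at most its number of nonzero entries. Since $1/\alpha>1/2$, the entropy bound for binomial tails shows that this number is at most
\[
\sum_{m\ge N/\alpha}\binom Nm\le2^{N\Ent(1/\alpha)}=2^{n-g}\le2^ne^{-g^2/(2n)},
\]
where the last step uses $g\le n$ and $\ln2>1/2$.

The rank of $\sum_h\sigma_h\Phi(x(h))$ is at most the number of $h$ with $\big||h|-n/2\big|>g/2$. By Hoeffding's inequality, this is at most $2\cdot2^ne^{-g^2/(2n)}$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:faithful}]
(a) For small $\delta$, all success probabilities lie in $(0,1)$, and only faithfulness needs proof. Two d-connected sets contain a d-connected pair, and dependence of that pair implies dependence of the sets. So it suffices to treat two vertices $u,v$ that are d-connected given $W=(H_C,X_T)$.

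Associate the function $h_k$ with $H_k$ and the function $x_j$ with $X_j$. Let $f_1,f_2$ be the functions associated with $u,v$. An observed variable whose parents all lie in $W$ is d-separated by $W$ from every other vertex. Hence $f_1$ and $f_2$ are nonconstant on $\{h_C=0\}$.

Condition on the event that $H_C=0$ and $X_j=1$ for all $j\in T$. The conditional law $\pi^\delta$ of $H$ is proportional to $\pi_h\prod_{j\in T}(\frac12+\delta x_j(h))$ on that subcube. It converges to $\pi(\cdot\mid h_C=0)$ as $\delta\to0$. The observed variables are independent given $H$, so the conditional covariance of $u$ and $v$ equals $\delta^m\,\mathrm{Cov}_{\pi^\delta}(f_1,f_2)$, where $m$ is the number of observed variables among $u,v$. This is nonzero for all small $\delta>0$. There are finitely many triples $(u,v,W)$, which proves (a).

(b) Conditioned on $h_C=0$, the law $\pi^*$ is still a mixture, with positive weights, of i.i.d.\ $\mathrm{Ber}(1/3)$ and i.i.d.\ $\mathrm{Ber}(2/3)$ coordinates. Two increasing functions have nonnegative covariance under any product law \citep{harris1960}. By monotone coupling, a nonconstant increasing function has a strictly larger mean under the second law than under the first. The law of total covariance now shows that two nonconstant increasing functions have strictly positive covariance under the mixture.
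\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Constant coordinates of $x$ can be deleted, which does not increase the rank, and appended to $\tilde x$ at the end as coordinates without parents. We therefore assume that there are none, and construct a pair whose graph is all ones. Write $M=M(\pi,x)$.

\medskip
\emph{Step 0: A splitting identity.}
Let $n\ge J+1$, and let $w_1,\dots,w_n>0$ sum to one. For $j\in[J]$, the function $b\mapsto\sum_iw_i/(i-b)$ runs from $-\infty$ to $+\infty$ on $(j,j+1)$, so it has a zero $b_j$ there. Define $\xi(t)\in\R^J$ by $\xi_j(t)=1/(t-b_j)$. For each $j$, the numbers $\xi_j(1),\dots,\xi_j(n)$ are distinct and nonzero.

By partial fractions, $\prod_{j\in U}\xi_j(t)$ is a linear combination of the functions $\xi_j(t)$ whenever $U\ne\emptyset$. Each of these has mean zero under $w$, so $\sum_iw_i\Phi(\xi(i))=\Phi(0)$. By \eqref{eq:affine},
\begin{equation}\label{eq:split}
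\Phi(a)=\sum_{i=1}^nw_i\,\Phi\big(a+s\odot\xi(i)\big)\qquad\text{for all }a,s\in\R^J .
\end{equation}
Moreover, $\prod_j(t-b_j)\cdot\Phi(a+s\odot\xi(t))$ is a polynomial in $t$ of degree at most $J$. By Lagrange interpolation, any $J+1$ of the $n$ tensors $\Phi(a+s\odot\xi(i))$ span all of them.

\medskip
\emph{Step 1: A signed mixture.}
Consider a rank-one tensor $\bigotimes_j(u_j,v_j)$. It is the value at $t=0$ of $\bigotimes_j(u_j+t,v_j)$, a polynomial of degree at most $J$. Interpolate at $J+1$ values of $t$ for which every $u_j+t$ is nonzero. At each such value, the tensor is a multiple of some $\Phi(a)$. Hence $M$ is a linear combination of at most $(J+1)\rho$ tensors $\Phi(a)$. The coefficients sum to $M_\emptyset=1$.

\medskip
\emph{Step 2: A positive mixture.}
Suppose that some coefficients are negative. Let $P>1$ be the sum of the positive ones, and put $\kappa=1-1/P\in(0,1)$. Give each positive term a mass equal to its coefficient, and each negative term a mass equal to its absolute coefficient divided by $\kappa$. Both groups have total mass $P$.

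Repeatedly pair a positive and a negative term, and remove the smaller of their two masses from both. Each round exhausts at least one term. This writes $M$ as a positive combination of at most $(J+1)\rho$ tensors $\Phi(a)-\kappa\Phi(a')$.

To each of these, apply \eqref{eq:split} with $n=J+1$, with $w_1=\kappa$, and with $s$ chosen so that $a+s\odot\xi(1)=a'$. It follows that $\Phi(a)-\kappa\Phi(a')$ is a positive combination of $J$ tensors of the form $\Phi(\cdot)$. Whether or not there were negative coefficients, after repeating points if necessary we have
\[
M=\sum_{c=1}^m\lambda_c\Phi(a^{(c)}),\qquad\lambda_c>0,\qquad m=J(J+1)\rho\ge2 .
\]

\medskip
\emph{Step 3: Labels and distinct coordinates.}
By hypothesis, $2^{L-3}\ge m(J+1)$. Let
\[
Q_1=\{h\in\{0,1\}^L:(h_1,h_2,h_3)\ne(1,1,1)\},
\]
and partition the other $2^{L-3}$ labels into sets $Q_2,\dots,Q_m$, each of size at least $J+1$. Split $\Phi(a^{(c)})$ by \eqref{eq:split} with $n=|Q_c|$, equal weights, and a scale vector $s^{(c)}$. Assign the resulting points to the labels in $Q_c$. This defines $\tilde x$.

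Choose $s^{(1)},\dots,s^{(m)}$ in turn. Since the numbers $\xi_j(i)$ are distinct and nonzero, avoiding finitely many values for each coordinate of $s^{(c)}$ ensures that every $\tilde x_j$ is injective on $\{0,1\}^L$ and takes no value of $x_j$.

\medskip
\emph{Step 4: Nonzero covariances.}
Let $\mathcal W$ be the affine space of real vectors $w$ with $\sum_hw_h\Phi(\tilde x(h))=M$. Each of them sums to one, and by Step 3 at least one is strictly positive. The spanning property in Step 0, applied to $Q_1$, gives the following freedom.
\begin{quote}
$(*)$ If $E\subseteq\{0,1\}^L$ and $|Q_1\setminus E|\ge J+1$, then any change of $w\in\mathcal W$ on $Q_1\cap E$ can be compensated on $Q_1\setminus E$ so as to remain in $\mathcal W$.
\end{quote}
Note that $Q_1$ contains every $h$ with $|h|\le2$. Also, a subcube obtained by fixing at most two coordinates has at least $2^{L-2}-2^{L-3}\ge J+1$ points in $Q_1$.

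Fix $C\subsetneq[L]$ and two of the functions $h_1,\dots,h_L,\tilde x_1,\dots,\tilde x_J$, say $f_1$ and $f_2$, that are nonconstant on $E_C=\{h_C=0\}$. For positive $w$, their conditional covariance is a positive multiple of
\[
\Delta(w)=\sum_{\{h,h'\}\subseteq E_C}w_hw_{h'}\big(f_1(h)-f_1(h')\big)\big(f_2(h)-f_2(h')\big).
\]
We claim that the polynomial $\Delta$ does not vanish identically on $\mathcal W$. There are four cases.
\begin{itemize}
\item Suppose $C\ne\emptyset$. Each $\tilde x_j$ is injective, so there is an $h'\in E_C$ with $1\le|h'|\le2$ such that $f_1(h')\ne f_1(0)$ and $f_2(h')\ne f_2(0)$. By $(*)$ with $E=E_C$, we can vary $w_0$ and $w_{h'}$ freely while keeping the other weights on $E_C$ fixed. The coefficient of $w_0w_{h'}$ in $\Delta$ is nonzero.
\item Suppose $C=\emptyset$, $f_1=\tilde x_i$ and $f_2=\tilde x_j$. Then $\Delta=M_{\{i,j\}}-M_{\{i\}}M_{\{j\}}$ on $\mathcal W$. This is nonzero because $(\pi,x)$ is correlated.
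\item Suppose $C=\emptyset$, $f_1=h_k$ and $f_2=\tilde x_j$. Then $\Delta=\sum_{h\in E}w_h(\tilde x_j(h)-M_{\{j\}})$ on $\mathcal W$, where $E=\{h_k=1\}$. At most one coefficient in this sum vanishes, and by $(*)$ at least two of its weights are free.
\item Suppose $C=\emptyset$, $f_1=h_k$ and $f_2=h_l$. Then $\Delta=\sum_hw_hh_kh_l-(\sum_hw_hh_k)(\sum_hw_hh_l)$ on $\mathcal W$. This involves only the weights on $E=\{h_k=1\text{ or }h_l=1\}$. By $(*)$, the weight $w_{e_k+e_l}$ is free, and its square has coefficient $-1$.
\end{itemize}

The strictly positive vectors form a nonempty open subset of $\mathcal W$, which cannot be covered by the zero sets of finitely many nonzero polynomials. Choose $\tilde\pi$ in this subset and outside all the zero sets. Then $(\tilde\pi,\tilde x)$ is the required correlated pair.
\end{proof}

\end{document}
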